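\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\rn}{\lfloor\sqrt n\rceil}
\newcommand{\G}{\mathcal G}

\title{Tight Bounds on the Average Distance Under Valuation Updates in Symmetric Hedonic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the valuations in a hedonic game change, agents have to be moved to keep the partition stable. Frank, Novakovi\'c, and Romen measure this cost by the average distance, the long-run number of moves per update on a worst-case sequence that is known in advance. They ask how it depends on the class of games and on the stability notion. We answer this question for symmetric additively separable games with $n$ agents, where an update changes the valuation of one pair. For unrestricted valuations, the average distance is exactly $n-2$ for Nash stability ($n\ge3$) and exactly $n$ minus the integer nearest to $\sqrt n$ for individual stability ($n\ge7$). The previous lower bound was $\lfloor n/2\rfloor$. In aversion-to-enemies games, it is $\sqrt{n/2}+O(1)$ for both notions, and uncoordinated individual deviations attain this bound. Core stability in the same games costs $n/2-O(\sqrt n)$. For every other combination of a single-agent stability notion and a class of symmetric games in their study, the average distance is exactly $1$.
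\end{abstract}

\section{Introduction}
Project teams, study groups, and teams of robots often exist for much longer than the opinions of their members stay fixed. A quarrel or a successful collaboration changes how two agents value each other, and a grouping that everybody accepted may stop being acceptable. Regrouping is disruptive, so one would like to restore stability while moving few agents.

Hedonic games \citep{DG80} are the standard model for such groupings. In an additively separable hedonic game (ASHG), an agent evaluates her coalition by adding up her valuations for its other members \citep{BJ02}. If the valuations are symmetric, then there is always a partition from which no single agent wants to deviate. For these games, stability can therefore be restored after every change, and the question is what this costs.

\citet{FNR26} recently introduced a model for this question. They consider Nash stability (NS), individual stability (IS), contractual Nash stability (CNS), and contractual individual stability (CIS). Finding a closest stable partition after an update is NP-hard in most of their settings. They therefore also study long sequences of updates and define the \emph{average distance} $d_X(n)$, the number of moves per update that is needed in the long run to maintain the stability notion $X$. For symmetric games without zero valuations, they prove $d_{\mathrm{CNS}}(n)\le4$, $d_{\mathrm{CIS}}(n)\le3$, and $\lfloor n/2\rfloor\le d_X(n)\le n-1$ for NS and IS. They also obtain a constant bound for valuations in $\{-1,0,1\}$. Their paper ends by asking about other classes of games and other stability notions.

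We determine how far these bounds can be improved. The average distance is defined for a planner who knows all future updates and has unlimited computing power. A lower bound thus cannot rely on unlucky choices of an algorithm. It needs games that are almost identical although \emph{all} of their stable partitions are far apart.

\section{Our Contribution}
We determine the average distance for all four stability notions in every class of symmetric games considered by \citet{FNR26}. Table~\ref{tab:overview} lists the values. They are exact, except for NS and IS in aversion-to-enemies games, where we confine the value to an interval of length $1$.

First, we consider unrestricted valuations. Here, NS costs exactly $n-2$ moves per update for $n\ge3$ (Theorem~\ref{thm:ns}). IS costs exactly $n-\rn$ for $n\ge7$, where $\rn$ is the integer nearest to $\sqrt n$ (Theorem~\ref{thm:is}). The lower bound for IS places the agents in a grid, and one update turns the only stable partition from the rows into the columns. The matching upper bound uses optimal colorings of the graph of enemies.

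Next, we study aversion-to-enemies games, in which valuations lie in $\{-n,1\}$. No nontrivial bound for NS or IS was known for them. We show that the average distance is neither constant nor linear, but $\sqrt{n/2}+O(1)$ (Corollary~\ref{cor:aeg}). The lower bound is a chain reaction through coalitions of consecutive sizes. The upper bound holds when the agents perform individual deviations in an arbitrary order. In the worst case, a clairvoyant planner therefore saves at most one move per update compared with no planning at all. The picture changes when groups can deviate: core stability in the same games costs $n/2-O(\sqrt n)$ (Theorem~\ref{thm:core}).

Finally, all remaining entries equal $1$ (Theorems~\ref{thm:cns} and~\ref{thm:afg}). In particular, the constants $4$ and $3$ for CNS and CIS can both be replaced by $1$, even if zero valuations are allowed.

\begin{table}[ht]
\centering
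\begin{tabular}{l|cccc}
 & all or strict & FENGs, FEGs & AFGs & AEGs\\
$X$ & $\mathbb Q$ or $\mathbb Q\setminus\{0\}$ & $\{-1,0,1\}$, $\{-1,1\}$ & $\{-1,n\}$ & $\{-n,1\}$\\
\midrule
NS & $n-2$ & $1$ & $1$ & $\sqrt{n/2}+O(1)$\\
IS & $n-\rn$ & $1$ & $1$ & $\sqrt{n/2}+O(1)$\\
CNS & $1$ & $1$ & $1$ & $1$\\
CIS & $1$ & $1$ & $1$ & $1$
\end{tabular}
\caption{The average distance $d_X(n)$ in symmetric games with $n\ge7$ agents. The columns give the allowed valuations. The upper bounds for FENGs and FEGs are due to \citet{FNR26}.}
\label{tab:overview}
\end{table}

\section{Related Work}
The closest work is that of \citet{FNR26}, whose model we adopt. We also use two of their ideas: alternating between two games to prove a lower bound, and observing that in the long run only half of the updates can destroy a friendship. Games with valuations in $\{-1,n\}$ and $\{-n,1\}$ go back to \citet{DBHS06}, who show that their cores are nonempty. Other dynamic models of coalition formation let the valuations react to deviations \citep{BBK22} or let the agents arrive online \citep{BR23}.

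Symmetric aversion-to-enemies games have also been studied as coloring games and as a model of information sharing \citep{PS08,KL13}. \citet{DMC12} determine the longest sequence of deviations in a fixed game, starting from singletons. They identify such sequences with chains in the dominance order on integer partitions, whose longest chains were described by \citet{GK86}, and obtain a length of $\Theta(n^{3/2})$. We follow them in tracking only the sizes of the coalitions, and our potential function was suggested by the structure of these longest chains. Their bound does not suffice for our purpose, since applying it after each update gives more than the trivial $n-1$. We need to control how much progress one update can undo. Our proof of this does not use results from either paper.

The distance between partitions was studied by \citet{Day81} and \citet{Gus02}. \citet{CDGH06} determine its maximum for given numbers of classes, and the bound $n-n/q$ that appears in our proof for IS is of this kind. Finally, \citet{BCK17} and \citet{SW19} bound the number of recolorings in dynamic graphs. Their colorings have to use few colors, but need not be stable.

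\section{Model}
\subsection{Hedonic Games}
Let $N$ be a set of $n\ge2$ agents. A \emph{symmetric ASHG} $G=(N,v)$ assigns a valuation $v(x,y)=v(y,x)\in\mathbb Q$ to every pair of distinct agents. All games in this paper are symmetric. Given a partition $\pi$ of $N$ into \emph{coalitions}, we write $\pi(x)$ for the coalition of $x$. Her \emph{utility} is $\sum_{y\in\pi(x)\setminus\{x\}}v(x,y)$, and the \emph{social welfare} is the sum of all utilities.

Two agents are \emph{friends} if their valuation is positive and \emph{enemies} if it is negative. A \emph{clique} is a set of pairwise friends. A game is \emph{strict} if no valuation is zero. Friend-enemy-and-neutral games (FENGs), friend-and-enemy games (FEGs), appreciation-of-friends games (AFGs), and aversion-to-enemies games (AEGs) have valuations in $\{-1,0,1\}$, $\{-1,1\}$, $\{-1,n\}$, and $\{-n,1\}$, respectively.

\subsection{Stability}
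In a \emph{move}, one agent leaves her coalition and joins another one, which may be empty. A move is
\begin{itemize}
\item an \emph{NS deviation} if it strictly increases her utility,
\item an \emph{IS deviation} if it is an NS deviation and she has no enemy in the coalition she joins,
\item a \emph{CNS deviation} if it is an NS deviation and she has no friend in the coalition she leaves,
\item a \emph{CIS deviation} if it is both an IS and a CNS deviation.
\end{itemize}
An \emph{$X$ partition} is one without $X$ deviations. NS implies IS and CNS, and each of these implies CIS. A move changes the social welfare by twice the change in the utility of the moving agent, so NS partitions always exist \citep{BJ02}.

\subsection{Problem Statement}
The \emph{distance} $d(\pi,\pi')$ is the least number of moves that transform $\pi$ into $\pi'$. An \emph{update} changes the valuation of at most one pair. For a class $\G$ of games, the \emph{average distance} is
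\[
d_X^{\G}(n)=\lim_{m\to\infty}\ \max_{G_0,\dots,G_m,\ \pi_0}\ \min_{\pi_1,\dots,\pi_m}\ \frac1m\sum_{t=1}^m d(\pi_{t-1},\pi_t).
\]
Here, $G_0,\dots,G_m$ are games in $\G$ on the same $n$ agents, each obtained from the previous one by an update, and $\pi_t$ is an $X$ partition of $G_t$. \citet{FNR26} show that the limit exists. We omit $\G$ when it is clear from the context.

\section{Results}\label{sec:results}
We begin with three lemmas and then treat unrestricted valuations. Section~\ref{sec:aeg} deals with AEGs, and Section~\ref{sec:const} with the cases of constant average distance. Proofs that are not given in full in the main text are in the appendix.

Two partitions \emph{agree} on a set $S\subseteq N$ if any two agents of $S$ are together in both partitions or separated in both. The following description of the distance is standard \citep[see][]{Gus02}.

\begin{lemma}\label{lem:dist}
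It holds that $d(\pi,\pi')=n-\max\{|S|:\pi\text{ and }\pi'\text{ agree on }S\}$.
\end{lemma}

In particular, no distance exceeds $n-1$. The first step of a sequence thus does not affect the limit, and in upper bounds we may choose the starting partition.

\begin{lemma}\label{lem:alt}
Suppose that $G$ can be turned into $G'$ by $s$ updates within $\G$, and that every $X$ partition of $G$ has distance at least $D$ from every $X$ partition of $G'$. Then, $d_X^\G(n)\ge D/s$.
\end{lemma}
\begin{proof}
Go back and forth between $G$ and $G'$. By the triangle inequality, each block of $s$ updates costs at least $D$.
\end{proof}

\begin{lemma}\label{lem:one}
For every class and every notion $X$ in Table~\ref{tab:overview}, and all $n\ge2$, it holds that $d_X(n)\ge1$.
\end{lemma}
\begin{proof}
If all agents are enemies, then the only CIS partition consists of singletons. This partition is no longer CIS once two agents become friends. Apply Lemma~\ref{lem:alt}.
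\end{proof}

\subsection{NS}
For Nash stability, the trivial bound $n-1$ can be improved by exactly one.

\begin{theorem}\label{thm:ns}
Let $n\ge3$. In symmetric ASHGs, and also in strict symmetric ASHGs, it holds that $d_{\mathrm{NS}}(n)=n-2$.
\end{theorem}
\begin{proof}
\textbf{Lower bound.} Let $N=\{a,b\}\cup R$ with $|R|=n-2$, and define $G$ by
\begin{itemize}
\item $v(x,a)=n$ and $v(x,b)=-2n$ for all $x\in R$,
\item $-1$ for all other valuations.
\end{itemize}
Obtain $G'$ by setting $v(a,b)=n^2$.

Consider an NS partition of $G$. Agent $b$ has only enemies, so she is alone. An agent $x\in R$ gets at least $n-(n-3)>0$ in the coalition of $a$ and at most $0$ elsewhere. Hence, $R\cup\{a\}$ is a coalition.

Now consider an NS partition of $G'$. Agent $a$ gets at least $n^2$ with $b$ and at most $n(n-2)$ without her, so they are together. An agent of $R$ then has negative utility unless she is alone. Hence, the agents of $R\cup\{a\}$ are pairwise separated.

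A set on which the two partitions agree contains at most one agent of $R\cup\{a\}$. Their distance is therefore at least $n-2$, and Lemma~\ref{lem:alt} applies.

\textbf{Upper bound.} Suppose that $d(\pi,\pi')=n-1$, so the partitions agree on no pair. One of them, say $\pi$, contains two agents $x,y$ in the same coalition. An agent outside $\pi(x)$ would be with both $x$ and $y$ in $\pi'$, although $\pi'$ separates them. Thus, $\pi=\{N\}$ and $\pi'$ consists of singletons.

We select an NS partition for each game as follows. If there is at most one pair of friends, we put this pair together and leave everybody else alone. Otherwise, we take any NS partition, which cannot consist of singletons. The partition into singletons is thus selected only when there are no friends. One update away from such a game, there is at most one pair of friends, and we do not select $\{N\}$ because $n\ge3$. Consecutive partitions therefore have distance at most $n-2$.
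\end{proof}

\subsection{IS}
The construction above relies on agents joining their enemies, which an IS deviation does not allow. We show that this restriction saves exactly $\rn-2$ moves. Note that $\rn$ is the unique positive integer $k$ with $k(k-1)<n\le k(k+1)$.

\begin{theorem}\label{thm:is}
Let $n\ge7$. In symmetric ASHGs, and also in strict symmetric ASHGs, it holds that $d_{\mathrm{IS}}(n)=n-\rn$.
\end{theorem}

We divide the proof into two lemmas. Together with Lemma~\ref{lem:alt}, they imply the theorem.

\begin{lemma}\label{lem:islower}
For every $n\ge7$, there are strict games $G$ and $G'$ that differ by one update, such that each has a unique IS partition and these partitions have distance at least $n-\rn$.
\end{lemma}
\begin{proof}
Let $k=\rn\ge3$. Consider the grid of cells $(i,j)$ with rows $i\in\{1,\dots,k\}$ and columns $j\in\{0,\dots,k\}$. The \emph{anchors} are $a_0=(1,0)$ and $a_i=(i,i)$ for $1\le i\le k$. They have level $0$. Every other cell $x$ has a level, two \emph{partners}, and a \emph{fallback}, given by the following table.
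\begin{center}
\begin{tabular}{clll}
\toprule
level & cell $x$ & partners & fallback\\
\midrule
1 & $(1,j)$ with $j\ge2$ & $a_1$ and $a_0$ & $a_j$\\
2 & $(i,j)$ with $i,j\ge2$, $i\ne j$ & $a_j$ and $(1,j)$ & $a_i$\\
3 & $(i,j)$ with $i\ge2$, $j\le1$ & $a_i$ and $(i,j')$ & $a_j$\\
\bottomrule
\end{tabular}
\end{center}
In the last line, $j'$ is any fixed element of $\{2,\dots,k\}\setminus\{i\}$, which exists since $k\ge3$. Figure~\ref{fig:grid} shows the levels.

\begin{figure}[ht]
\[
\begin{array}{|c|c|c|c|c|}
\hline a_0&a_1&1&1&1\\
\hline 3&3&a_2&2&2\\
\hline 3&3&2&a_3&2\\
\hline 3&3&2&2&a_4\\
\hline
\end{array}
\]
\caption{Anchors and levels for $k=4$. The IS partition consists of the columns if $a_0$ and $a_1$ are enemies, and of the rows after the update.}
\label{fig:grid}
\end{figure}

Order the cells by nondecreasing level and let $N$ consist of the first $n$ cells. This set contains all anchors. Partners and fallbacks have a lower level than their cell, so $N$ also contains those of each of its members.

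Let $\rho$ be the partition of $N$ into rows and $\kappa$ the partition into columns. For $\sigma\in\{\rho,\kappa\}$ and every non-anchor $x$, one of the following holds.
\begin{enumerate}
\item[(A)] Both partners of $x$ are in $\sigma(x)$, and her fallback is not.
\item[(B)] Her fallback is in $\sigma(x)$, and her partners are in two different other coalitions of $\sigma$.
\end{enumerate}
Indeed, levels $1$ and $3$ satisfy (A) for $\rho$ and (B) for $\kappa$, while level $2$ satisfies (B) for $\rho$ and (A) for $\kappa$.

Let $W_\ell=(3n)^{4-\ell}$ for $0\le\ell\le4$. The valuations of $G$ are
\begin{itemize}
\item $-nW_0$ between any two anchors,
\item $2W_\ell$ between an agent of level $\ell\ge1$ and each of her partners,
\item $3W_\ell$ between an agent of level $\ell\ge1$ and her fallback,
\item $1$ for all other pairs.
\end{itemize}
Obtain $G'$ by setting $v(a_0,a_1)=W_0$. The \emph{main} valuations of an anchor are those for other anchors. The main valuations of any other agent are those for her partners and her fallback. For an agent of level $\ell$, all remaining valuations lie in $(0,3W_{\ell+1}]$, so their sum is less than $W_\ell$.

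Let $\pi$ be an IS partition of $G$ or $G'$, and set $\sigma=\kappa$ or $\sigma=\rho$, respectively. We prove by induction on $\ell$ that $\pi$ and $\sigma$ agree on the agents of level at most $\ell$.

An anchor who shares a coalition with an enemy has utility below $2W_0-nW_0<0$ and could leave to be alone. Hence, $\pi$ separates hostile anchors. If $a_0$ and $a_1$ were separated in $G'$, then $a_0$ would have utility below $W_0$. She would get at least $W_0$ by joining $\pi(a_1)$, which contains none of her enemies. This proves the claim for $\ell=0$.

Now let $x$ have level $\ell\ge1$, and let $C$ be the coalition of $\pi$ that contains the anchors of $\sigma(x)$. We apply the induction hypothesis to her partners and her fallback. In case (A), her main valuations contribute $4W_\ell$ in $C$ and at most $3W_\ell$ in any other coalition. In case (B), they contribute $3W_\ell$ in $C$ and at most $2W_\ell$ in any other coalition. Her remaining valuations cannot make up the difference. Since $x$ has no enemies, IS forces $x\in C$. This completes the induction, so $\pi=\sigma$.

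As IS partitions exist, $\kappa$ and $\rho$ are the unique ones. Two agents in the same row lie in different columns. Hence, $\rho$ and $\kappa$ agree on no set of more than $k$ agents, and $d(\rho,\kappa)\ge n-k$.
\end{proof}

\begin{lemma}\label{lem:isupper}
One can select an IS partition for every symmetric game such that the partitions of any two games that differ by one update have distance at most $n-\rn$.
\end{lemma}
\begin{proof}
Let $H$ be the graph whose edges are the pairs of enemies, and let $\chi(H)$ be its chromatic number. Among all partitions into $\chi(H)$ independent sets of $H$, select one of maximum social welfare. Every utility is nonnegative, so nobody gains by leaving to be alone. Any other IS deviation would give a partition into at most $\chi(H)$ independent sets with higher social welfare. Thus, the selected partition is IS.

Let $\pi$ and $\pi'$ be selected for two games that differ by one update. We may assume that their graphs satisfy $H\subseteq H'$. Then, $p=|\pi|$ and $q=|\pi'|$ satisfy $p\le q\le p+1$. Let $M$ be the size of a largest set on which $\pi$ and $\pi'$ agree. We bound $M$ in two ways.

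First, any $s$ coalitions of $\pi$ together meet at least $s$ coalitions of $\pi'$. Otherwise, their union could be covered by fewer than $s$ independent sets of $H$, contradicting $p=\chi(H)$. By Hall's theorem, we can match the coalitions of $\pi$ to distinct coalitions of $\pi'$ that they meet. Pick one agent from each of these $p$ intersections. These agents are pairwise separated in both partitions, so $M\ge p$.

Second, number the coalitions of each partition with distinct residues modulo $q$. Every agent then has two numbers. The partitions agree on the set of agents for whom the first number minus the second equals a given residue. One of these $q$ sets has at least $n/q$ members, so $M\ge n/(p+1)$.

Combining the two bounds gives $M(M+1)\ge n$, that is, $M\ge\rn$.
\end{proof}

The selection in Lemma~\ref{lem:isupper} does not depend on future updates. However, it requires optimal colorings, so it does not give an efficient algorithm.

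\section{Aversion-to-Enemies Games}\label{sec:aeg}
In an AEG, an agent who shares a coalition with an enemy has negative utility. Every IS partition therefore consists of cliques. We call a move from a coalition of size $j$ to another coalition of size at least $j$ a \emph{promotion}. In a partition into cliques, the NS deviations are exactly the promotions into a coalition of friends. These are IS deviations, so the NS and IS partitions coincide \citep[see also][]{FNR26}.

For an integer $x$, let $x^+=\max\{x,0\}$ and $T(x)=1+2+\dots+x^+$. Throughout this section, $r$ is the largest integer with $T(r)\le n$. Thus, $r=\sqrt{2n}+O(1)$.

\subsection{NS and IS}
Our lower bound exploits that an agent who joins a coalition makes it more attractive for the next agent by exactly one. We give the agents outside options that also increase in steps of one. The resulting chain reaction can be run in either direction by only two updates.

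\begin{theorem}\label{thm:aeglower}
In symmetric AEGs, it holds that $d_{\mathrm{NS}}(n)=d_{\mathrm{IS}}(n)\ge(r-1)/2$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:one}, we may assume that $r\ge3$. Let $A=\{a_1,a_2,a_3,a_4\}$. For every $s\in\{3,\dots,r-1\}$, create a set $B_s$ of $s$ agents and one further agent $x_s$. This uses $4+\sum_{s=3}^{r-1}(s+1)=T(r)-2\le n$ agents. All remaining agents have no friends. Let $Q=A\cup\{x_3,\dots,x_{r-1}\}$. The friends in $G$ are
\begin{itemize}
\item all pairs within $Q$,
\item all pairs within $B_s\cup\{x_s\}$, for every $s$.
\end{itemize}
Obtain $G'$ by two updates that make $a_1,a_2$ enemies and $a_3,a_4$ enemies.

Consider an NS partition of either game. The union of two of its coalitions is never a clique, since a member of a smallest one of the two could join the other. Every coalition that meets $B_s$ is contained in the clique $B_s\cup\{x_s\}$. Hence, either $B_s$ or $B_s\cup\{x_s\}$ is a coalition. In the second case, we say that $x_s$ is \emph{at home}, where her utility is $s$. In the first case, her coalition is contained in $Q$, and she can obtain utility $s$ by going home.

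\textbf{In $G$, nobody is at home.} The set $Q$ is a clique, so its members who are not at home form a single coalition, which contains $A$. Suppose that $s$ is the smallest index for which $x_s$ is at home. Then, this coalition has at least $4+(s-3)>s$ members, and $x_s$ would join it. Thus, $Q$ is a coalition.

\textbf{In $G'$, every $x_s$ is at home.} Suppose that $s$ is the largest index for which $x_s$ is not at home. Besides her, her coalition contains at most two agents of $A$ and at most the $s-3$ agents $x_3,\dots,x_{s-1}$. Her utility is at most $s-1$, so she would go home.

Let $S$ be a set on which an NS partition of $G$ and an NS partition of $G'$ agree. For each $s$, it misses $x_s$ or all of $B_s$. It also misses at least two agents of $A$, since these are all together in $G$ but at most two of them are together in $G'$. The distance is therefore at least $(r-3)+2=r-1$. Apply Lemma~\ref{lem:alt} with two updates.
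\end{proof}

\begin{example}
For $r=5$, the construction needs $13$ agents. In $G$, they form the coalitions $Q$, $B_4$, and $B_3$ of sizes $6$, $4$, and $3$. In $G'$, the coalition $Q$ can retain at most four members. Then $x_4$ prefers $B_4$, and once she has left, $x_3$ prefers $B_3$. The final sizes are $5$, $4$, $2$, and $2$.
\end{example}

Next, we show that no construction does substantially better. An \emph{eviction} is a move from a coalition with at least two members to the empty coalition. Social welfare is too coarse for our purpose, since one eviction can reduce it by $\Theta(n)$. The following lemma provides a potential that loses only $r$. It is a statement about partitions alone and does not refer to any game.

\begin{lemma}\label{lem:potential}
There is a function $\Phi$ on the partitions of $N$ such that
\begin{enumerate}
\item[(i)] any two values of $\Phi$ differ by at most $n^2$,
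\item[(ii)] every promotion increases $\Phi$ by at least $1$,
\item[(iii)] every eviction decreases $\Phi$ by at most $r$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a partition $\pi$ and $1\le t\le n$, let $c_t$ be the number of coalitions with at least $t$ members. Then, $c_1\ge\dots\ge c_n\ge0$ and $\sum_t c_t=n$. For an integer vector $z$, define
\[
F(c,z)=\sum_{t=1}^n\bigl(c_tz_t-T(c_t)-T(z_t-t)\bigr),
\qquad
\Phi(\pi)=\max_{z_1\ge\dots\ge z_n}F(c,z).
\]
Since $T(x)-T(x-1)=x^+$, raising $z_t$ by one changes $F$ by $c_t-(z_t+1-t)^+$, and lowering $z_t$ by one changes $F$ by $(z_t-t)^+-c_t$.

In particular, the $t$-th summand is maximized at $z_t=c_t+t$, where it equals $(t-1)c_t$. As $F$ is integral and bounded above, the maximum defining $\Phi$ is attained. Moreover,
\[
-T(n)\le F(c,0)\le\Phi(\pi)\le\sum_t(t-1)c_t=\sum_{C\in\pi}\binom{|C|}2\le\binom n2,
\]
which proves (i).

The $t$-th summand tends to $-\infty$ as $z_t\to\infty$, so the coordinates of the maximizers are bounded above. Fix a maximizer $z$ for $\pi$ with the largest sum of coordinates. Among nonincreasing vectors, raising a coordinate of $z$ strictly decreases $F$, and lowering coordinates does not increase it. This gives
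\begin{align}
z_t&\ge c_t+t &&\text{if $t=1$ or $z_{t-1}>z_t$,}\label{eq:first}\\
z_t&\le c_t+t &&\text{if $t=n$ or $z_t>z_{t+1}$,}\label{eq:last}\\
\textstyle\sum_t(z_t-t)^+&\le n,\label{eq:area}
\end{align}
where \eqref{eq:area} follows by lowering all coordinates at once.

Now suppose that an agent leaves a coalition of size $j$ and joins one of size $\ell-1$, where $\ell\ne j$. Let $\pi'$ be the new partition. Its vector $c'$ arises from $c$ by lowering $c_j$ and raising $c_\ell$ by one. Hence,
\[
\Phi(\pi')-\Phi(\pi)\ \ge\ F(c',z)-F(c,z)=(z_\ell-c_\ell-1)-(z_j-c_j)=:\Delta.
\]
Let $p$ be the last index with $z_p=z_j$. By \eqref{eq:last}, we have $z_j\le c_p+p$.

\textbf{Promotions.} Here, $\ell>j$. The two coalitions involved have sizes between $j$ and $\ell-1$, so $c_j\ge c_\ell+2$. If $z_j=z_\ell$, then $\Delta=c_j-c_\ell-1\ge1$.

Otherwise, let $q$ be the first index with $z_q=z_\ell$. Then, $j\le p<q\le\ell$, and \eqref{eq:first} gives $z_\ell\ge c_q+q$. Therefore,
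\[
\Delta\ge(q-p-1)+(c_j-c_p)+(c_q-c_\ell)\ge0.
\]
It remains to treat the case $\Delta=0$. In this case, $c_p=c_j$ and $z_j=c_p+p$. Since $\pi$ has a coalition of size exactly $j$, we have $c_j>c_{j+1}$, and so $p=j$. Thus, lowering $z_j$ by one keeps $z$ nonincreasing. It changes $F(c',z)$ by $(z_j-j)^+-c'_j=c_j-(c_j-1)=1$. This proves (ii).

\textbf{Evictions.} Here, $\ell=1$ and $j\ge2$. By \eqref{eq:first}, we have $z_1\ge c_1+1$, so it suffices to show that $z_j-c_j\le r$. If $p\le r$, then $z_j\le c_p+p\le c_j+r$.

Now let $p\ge r+1$, and suppose that $z_j\ge c_j+r+1$. Since $c_j\ge1$, we get $z_1\ge\dots\ge z_{r+1}\ge z_p\ge r+2$. Hence,
\[
\sum_t(z_t-t)^+\ge\sum_{t=1}^{r+1}(r+2-t)=T(r+1)>n,
\]
contradicting \eqref{eq:area}. This proves (iii).
\end{proof}

\begin{theorem}\label{thm:aegupper}
Consider $m$ updates of a symmetric AEG, starting from an IS partition. After each update, let the agents make IS deviations in an arbitrary order until none is possible. Then, the total number of deviations is at most
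\[
\frac{r+1}2\left(m+\binom n2\right)+n^2.
\]
\end{theorem}
\begin{proof}
Before an update, the partition is IS and consists of cliques. If its coalitions are still cliques afterwards, then all subsequent deviations are promotions that preserve this property.

Otherwise, the update has made enemies of two agents in the same coalition. Whether an agent has an IS deviation depends only on the partition and on the valuations that involve her. The first deviation is therefore made by one of these two agents. She moves to the empty coalition or to a coalition of her friends. We count this deviation as an eviction followed by at most one promotion. All coalitions are then cliques again, and the remaining deviations are promotions.

Let $E$ and $P$ be the total numbers of evictions and promotions. Lemma~\ref{lem:potential} gives $P\le rE+n^2$. Every eviction is caused by an update that destroys a friendship. For each pair, destructions and creations of the friendship alternate, so $E\le\frac12\bigl(m+\binom n2\bigr)$. The number of deviations is at most $E+P\le(r+1)E+n^2$.
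\end{proof}

\begin{corollary}\label{cor:aeg}
In symmetric AEGs, it holds for $X\in\{\mathrm{NS},\mathrm{IS}\}$ that
\[
\frac{r-1}2\le d_X(n)\le\frac{r+1}2.
\]
In particular, $d_X(n)=\sqrt{n/2}+O(1)$.
\end{corollary}

For IS, the same bounds hold in the larger class of strict symmetric games whose positive valuations all equal $1$. There, we start from a partition into cliques, evict one of two agents whenever they become enemies within a coalition, and perform promotions into coalitions of friends as long as possible. The resulting partitions are IS, and the count of moves is unchanged.

\subsection{Core Stability}
A partition is \emph{core stable} (CS) if there is no nonempty set of agents who would all strictly gain by forming a coalition of their own. Such partitions always exist in AEGs \citep{DBHS06}, so the average distance is defined for this notion as well. It is much larger than for deviations by single agents.

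\begin{theorem}\label{thm:core}
In symmetric AEGs with $n\ge6$, it holds for $k=\lfloor\sqrt{n-2}\rfloor$ that
\[
\frac{k(k-1)}2\le d_{\mathrm{CS}}(n)\le\frac n2.
\]
In particular, $d_{\mathrm{CS}}(n)=n/2-O(\sqrt n)$.
\end{theorem}
\begin{proof}[Proof sketch]
The CS partitions are those obtained by repeatedly removing a maximum clique. For the lower bound, the agents form a $k\times k$ grid, and two updates decide whether a row or a column is removed first. This choice determines all later ones. For the upper bound, any two games that differ by one update have CS partitions at distance at most $1$. Hence, only every second step needs to be expensive.
\end{proof}

\section{Constant Average Distance}\label{sec:const}
We now turn to the remaining entries of Table~\ref{tab:overview}. By Lemma~\ref{lem:one}, only upper bounds are needed.

\subsection{CNS and CIS}
For the contractual notions, one friend in a coalition is enough to keep an agent there. Maintaining this stronger condition turns out to be cheap.

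\begin{theorem}\label{thm:cns}
There is a polynomial-time online algorithm that maintains a CNS partition of a symmetric ASHG with at most $m+2n^2$ moves over any $m$ updates. Hence, $d_{\mathrm{CNS}}(n)=d_{\mathrm{CIS}}(n)=1$ for every class in Table~\ref{tab:overview} and all $n\ge2$.
\end{theorem}
\begin{proof}
Call an agent \emph{settled} if she has a friend in her coalition, or if she is alone and has no friends at all. A settled agent has no CNS deviation. After each update, we repeat the following step as long as some agent is not settled. If she has a friend, we move her to the coalition of a friend. Otherwise, we move her to the empty coalition.

Let $\Psi=2s-|\pi|$, where $s$ is the number of pairs of friends that are separated by the current partition $\pi$. A move of the first kind lowers $s$ by at least one and $|\pi|$ by at most one. A move of the second kind preserves $s$ and raises $|\pi|$ by one. Thus, every move lowers $\Psi$ by at least one.

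An update raises $\Psi$ by at most two, and only if it creates a friendship. At most $\frac12\bigl(m+\binom n2\bigr)$ updates do so. Since $-n\le\Psi\le n(n-1)$, there are at most $m+\binom n2+n^2$ moves.
\end{proof}

\subsection{NS and IS}
In AFGs, it suffices to keep every agent together with all of her friends. Unlike our other upper bounds for single-agent deviations, the following one uses knowledge of future updates in this class.

\begin{theorem}\label{thm:afg}
In symmetric AFGs, FEGs, and FENGs, it holds that $d_{\mathrm{NS}}(n)=d_{\mathrm{IS}}(n)=1$ for all $n\ge2$.
\end{theorem}
\begin{proof}[Proof sketch]
The upper bound for FEGs and FENGs is due to \citet{FNR26}. In an AFG, we move an agent only when she gains her first friend or loses her last one. She joins a coalition that will contain all of her friends until she is friendless again. A connectivity argument charges these moves to the beginnings and ends of friendships.
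\end{proof}

\section{Conclusion}
We determined the average distance for the four single-agent stability notions in the standard classes of symmetric ASHGs, up to an additive gap of $1$ for NS and IS in AEGs. Three regimes appear. With unrestricted valuations, NS and IS can force almost every agent to move after every update. In AEGs, they cost $\sqrt{n/2}+O(1)$ moves per update. In all other cases, one move per update is necessary and sufficient.

Several questions remain. We do not know the exact value in AEGs, or whether the bound $n-\rn$ for IS can be attained in polynomial time. It would also be interesting to consider deviations by groups of bounded size in AEGs, where the average distance may lie between the values $\sqrt{n/2}$ and $n/2$ found here.

\appendix
\section{Missing Proofs in Section~\ref{sec:results}}
\begin{proof}[Proof of Lemma~\ref{lem:dist}]
In any sequence of moves from $\pi$ to $\pi'$, the two partitions agree on the agents who never move. This proves that the distance is at least the stated value.

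Conversely, suppose that they agree on $S$. Label the coalitions of both partitions so that a coalition of $\pi$ and a coalition of $\pi'$ have the same label if they share an agent of $S$, and all other labels are distinct. Every agent of $S$ then has the same label in both partitions. Changing the labels of the other agents one at a time transforms $\pi$ into $\pi'$ with at most $n-|S|$ moves.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:aeg}}
\begin{proof}[Proof of Theorem~\ref{thm:core}]
Call a partition \emph{greedy} if it is obtained by repeatedly removing a maximum clique of the remaining agents. We first recall why the greedy partitions are exactly the CS partitions.

In a greedy partition, all utilities are nonnegative, so a deviating set $K$ must be a clique. The first removed coalition that meets $K$ has at least $|K|$ members, so some agent of $K$ does not gain. Conversely, a CS partition consists of cliques. Remove them in order of nonincreasing size. If at some point the remaining agents contained a clique larger than the next coalition, then this clique would deviate.

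\textbf{Lower bound.} Place $k^2$ agents in the grid $\{1,\dots,k\}^2$, and let two of them be friends exactly if they share a row or a column. Add an agent $x$ whose friends are the first row except $(1,2)$, and an agent $y$ whose friends are the first column except $(2,1)$. All remaining agents have no friends. Obtain $G$ by making $x$ and $(1,2)$ friends, and $G'$ by instead making $y$ and $(2,1)$ friends. These games are two updates apart.

In $G$, the first row together with $x$ is the only clique of size $k+1$, and no clique is larger. Once it is removed, the remaining rows have size $k$, while every other clique has size at most $k-1$. Thus, every CS partition of $G$ divides the grid into its rows. By symmetry, every CS partition of $G'$ divides it into its columns. Two such partitions agree on at most $k$ agents of the grid, so their distance is at least $k^2-k$. Apply Lemma~\ref{lem:alt} with two updates.

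\textbf{Upper bound.} Let $G'$ arise from $G$ by making $x$ and $y$ friends. We construct greedy partitions of both games that differ at most in the position of $x$.

As long as the remaining agents have a maximum clique in $G'$ that does not contain both $x$ and $y$, we remove it in both games. It is also a maximum clique in $G$. If this exhausts all agents, we are done. Otherwise, every maximum clique $C$ in $G'$ contains $x$ and $y$. Then, $C\setminus\{x\}$ is a maximum clique in $G$. We remove $C$ in $G'$ and $C\setminus\{x\}$ in $G$.

Since $y$ is gone, the updated pair no longer matters, and the two remaining sets differ only in that $x$ is still present in $G$. As long as some maximum clique in $G$ avoids $x$, we remove it in both games. Eventually, every maximum clique $D$ in $G$ contains $x$. We remove $D$ in $G$ and $D\setminus\{x\}$ in $G'$. The latter set is a maximum clique unless no agents remain in $G'$. The remaining sets now coincide, and we finish both partitions in the same way. Their distance is at most $1$.

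Given a sequence of games, apply this construction to the pairs $(G_1,G_2)$, $(G_3,G_4)$, and so on. The steps within a pair cost at most $1$, and the other steps cost at most $n-1$. Hence, $d_{\mathrm{CS}}(n)\le n/2$.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:const}}
\begin{proof}[Proof of Theorem~\ref{thm:afg}]
By Lemma~\ref{lem:one}, it suffices to find NS partitions with total distance $m+O(n^2)$.

\textbf{FEGs and FENGs.} We include the argument of \citet{FNR26} for completeness. After each update, perform NS deviations until none is left. Each deviation raises half the social welfare by at least $1$. Let $D$ and $I$ be the total amounts by which the updates decrease and increase valuations. Then, $D+I\le2m$ and $D-I\le2\binom n2$, so $D\le m+\binom n2$. Half the social welfare always lies between $-\binom n2$ and $\binom n2$, and the updates lower it by at most $D$ in total. Thus, there are at most $m+3\binom n2$ deviations.

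\textbf{AFGs.} Suppose that every agent is together with all of her friends, and that agents without friends are alone. An agent with a friend then has utility at least $n-(n-2)>0$, and nobody obtains positive utility by moving. Hence, such a partition is NS.

Extend $G_0,\dots,G_m$ by games $G_{-1}$ and $G_{m+1}$ without any friends. A \emph{spell of an agent} is a maximal time interval in which she has a friend. A \emph{spell of a pair} is a maximal time interval in which its two agents are friends. Form a multigraph whose vertices are the spells of the agents. Each spell of a pair is an edge that joins the spells of its two agents containing it.

At time $t$, label an agent with the connected component of her current spell if she has one, and with a private label otherwise. Let $\pi_t$ group the agents by their labels. Friends have the same label and agents without friends are alone, so $\pi_t$ is NS in $G_t$.

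To pass from one partition to the next, change the labels one at a time. A label changes only when a spell of that agent begins or ends. Consider a component with $s$ vertices and $e\ge s-1$ edges. Its label is taken $s$ times and given up $s$ times. The first of these changes only relabels a singleton, and so does the last. The component therefore accounts for at most $2s-2\le2e$ moves.

The total number of moves is thus at most twice the number of spells of pairs. This equals the number of times a friendship begins or ends in the extended sequence, which is at most $m+2\binom n2$.
\end{proof}

\end{document}
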